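\documentclass[11pt]{llncs}
\usepackage{natbib}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{enumerate}
\usepackage{fullpage}

\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Strategy of Experts with Gaussian Signals\\ in Binary and Multiple-Choice Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study experts who repeatedly predict the answer to a yes/no or multiple-choice question about a hidden normal variable, and are paid by the logarithmic market scoring rule. The schedule is fixed, and each turn brings its expert one new, informative signal. The variable and the signals are jointly normal with any nonsingular covariance (and with i.i.d.\ coordinates, if they are vectors). A prediction is an announced posterior mean. For a threshold question this is the same as posting a price in $(0,1)$.

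For every question whose answers are convex regions, we determine exactly when truthful prediction is an equilibrium. Each expert has a matrix that records how his errors return to him through the predictions of the others. Truth is an equilibrium if and only if these matrices are nonnegative, doubly substochastic, and contractions in the norms given by the posterior variances. The criterion is the same for all such questions. When signal noises are independent it always holds, convexity cannot be dropped, and, if no expert has two consecutive turns, every equilibrium has truthful prices. Within this model we also determine when discounting restores truthfulness, and evaluate the criterion for several experts who observe correlated random walks.
\end{abstract}

\section{Introduction}

Prediction markets often ask discrete questions about continuous quantities. They ask who will win an election, whether inflation will exceed three percent, or in which bracket a film's receipts will fall. The information held by participants concerns the quantity behind the question: the vote margin, the inflation rate, the receipts. We ask when experts who receive such information over time will report it truthfully, as soon as it arrives.

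For a market on the quantity itself, \cite{BAM} proved that a single expert who follows a Gaussian random walk should predict truthfully at every opportunity. They cautioned that nothing of the kind need hold in a binary market, where a prediction changes the variance along with the mean. They also asked for a criterion that tells truthful from untruthful scenarios when there are several experts. We address both matters, for general Gaussian signals.

\subsection{Questions about a Hidden Variable}

A \emph{question} divides the range of a hidden variable $X\in\R^d$ into finitely many cells, and asks which cell contains $X$. It is \emph{convex} if all cells are convex. The threshold question ``is $X>0$?'' is convex. So is any division of the line into brackets, and so is ``which contestant has the highest score?''. The yes/no question ``is $0<X<1$?'' is not, since its negative answer has two pieces.

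The standard sufficient condition for truthfulness under logarithmic scoring is that signals be independent given the \emph{answer} \citep{Chen2010}. It fails here even in the simplest case. Two independent measurements of a vote margin remain correlated after we are told who won.

\subsection{The Expert's Dilemma}

An expert who distorts a prediction loses score. But those who believe him carry his error forward, and at his next turn he is paid for correcting it. Since others remember his claims, one lie may pay at many later turns, and several lies may reinforce each other.

In a market on $X$ itself, both the cost and the return are quadratic in the error. In a discrete market they depend on the current price and on the direction of the error, and some very large lies are almost free. The expert can wait for a price at which lying pays, and can adapt later lies to the path that prices take. A criterion for truthfulness must cover all such plans.

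\subsection{Summary of Results}

In our model (Section~\ref{sec:model}) experts speak on a fixed schedule, receive one new informative signal per turn, and announce posterior means. The signals and $X$ are jointly normal and nonsingular, with i.i.d.\ coordinates if $d>1$.

Fix an expert and let the others be truthful. If his announced means are in error by $C_1,\dots,C_m$, then the mean announced just before his $i$-th turn is in error by $\sum_j G_{ij}C_j$. We call $G$ his \emph{influence matrix}. It is computed from the covariances by linear regression.

Our main result (Theorem~\ref{thm:main}) is that, for every convex question and undiscounted rewards, truth is his best reply if and only if
\begin{enumerate}
\item the entries of $G$ are nonnegative;
\item each row sums to at most $1$;
\item each column sums to at most $1$; and
\item $G$ does not increase Euclidean length when errors are measured in posterior standard deviations.
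\end{enumerate}
The last condition alone is the criterion for a market on $X$ itself. The first three are exactly what a discrete question adds, and none of the four is redundant. The number, position and shape of the convex cells play no role.

\begin{example}
Let $X,\epsilon,\epsilon'$ be independent standard normal variables. Alice sees $S_1=X+3\epsilon+3\epsilon'$ and predicts. Bob sees $S_2=X+2\epsilon$ and predicts. Alice then gets another signal and predicts again.

The first two posteriors are $N(S_1/19,\,18/19)$ and $N((6S_2-S_1)/23,\,18/23)$. An error $c$ in Alice's mean therefore becomes an error $-19c/23$ in Bob's. In a market on $X$ she recovers only $19/23$ of the cost of a lie, so she tells the truth.

Now let the market ask whether $X>0$. When Alice is nearly sure that the answer is no, overstating her certainty costs almost nothing. A large overstatement convinces Bob that the answer is yes, and she profits by correcting him.
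\end{example}

The theorem and its proof have four consequences.
\begin{itemize}
\item For a convex question, some discounting of rewards makes the market truthful if and only if conditions 1 and 2 hold for every expert (Corollary~\ref{cor:discount}). No discounting repairs the example.
\item Among questions with regular open cells, the convex ones are exactly those that are truthful whenever signal noises are independent (Theorem~\ref{thm:convex}).
\item For a convex question with independent noises, if no expert has two consecutive turns, all equilibria have truthful prices (Theorem~\ref{thm:unique}).
\item For experts who observe correlated random walks for at least three periods, the criterion says that one explicit number per expert lies in $[0,1]$ (Theorem~\ref{thm:walk}). In particular, with the signals of \cite{BAM}, truth remains best for every convex question.
\end{itemize}
The last three statements concern undiscounted rewards.

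The main step is a formula for the cost of a lie. By moving probability mass inside each cell, we split the cost into a quadratic part and a nonnegative linear part. The quadratic part behaves as in a market on $X$. The linear part keeps its expectation as information arrives. Conditions 1 and 2 allow the movements for different lies to be averaged, and conditions 3 and 4 control the two parts.

\subsection{Related Literature}

Market scoring rules are due to \cite{Hanson}. \cite{Chen2010} showed that the logarithmic rule leads to truthful play when signals are independent given the outcome, and that bluffing can pay when they are unconditionally independent. \cite{Gao} studied the latter case further. \cite{Ostrovsky} gave conditions under which strategic traders aggregate their information eventually; our concern is whether they do so at once.

\cite{CW} characterized immediate revelation, for signals received at the outset, in terms of informational substitutes. Their condition quantifies over all garblings of the signals, which makes it hard to verify. \cite{KS} and \cite{Anun} gave algorithms for the three-turn Alice--Bob--Alice game with finite signal spaces, under restrictions on the numbers of signals or outcomes.

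The random-walk model originates in \cite{ABM}. The works closest to ours are \cite{BAM} and \cite{Ban}. The latter classifies the Gaussian Alice--Bob--Alice game by the correlation of the signals, and shows that discounting restores truthfulness there unless the correlation is perfect. These Gaussian results concern a continuous outcome. Our Proposition~\ref{prop:gain} extends their comparison of the cost of a lie with its later return. We know of no earlier explicit criterion for discrete questions on Gaussian signals.

We use the triangular maps of \cite{Knothe} and \cite{Rosenblatt}. Expressing relative entropy to a Gaussian through a transport map is the method of \cite{Talagrand}, and convexity of entropy along averages of such maps is an idea of \cite{McCann}. For a recent use of triangular maps in proving entropy contraction, see \cite{ALZ}. What we add is the cell-preserving formula for the cost of a lie, and its behavior under Bayesian updating.

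\subsection{Paper Organization}

Section~\ref{sec:model} defines the game, and Section~\ref{sec:prelim} computes the effect of a false prediction. Section~\ref{sec:main} proves the criterion. Section~\ref{sec:apps} applies it to independent noises and to random walks. Section~\ref{sec:discussion} discusses what remains open.

\section{Model}\label{sec:model}

\subsection{Expert Information}

There is a hidden variable $X\in\R^d$, and there are $N$ turns, each assigned in advance to one of finitely many experts. At turn $k$ its expert privately observes $S_k\in\R^d$ and then makes a public prediction.

For $d=1$, the vector $(X,S_1,\dots,S_N)$ is centered normal with a commonly known nonsingular covariance. For $d>1$, the coordinates are $d$ independent copies of such a vector. Given the first $k$ signals,
\[
X\sim N(\mu_k,v_kI),\qquad \mu_k=\sum_{l\le k}w_{kl}S_l ,
\]
where $v_k$ and $w_{kl}$ are known scalars. We set $\mu_0=0$, and $w_{kl}=0$ for $l>k$. We assume that every signal is \emph{informative}: $w_{kk}\ne0$, or equivalently $v_0>v_1>\dots>v_N>0$.

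\subsection{Questions and Prices}

A \emph{question} consists of $M\ge2$ disjoint nonempty open sets $R_1,\dots,R_M$, its \emph{cells}, that cover $\R^d$ up to a null set. Its answer is the index $e(X)$ of the cell containing $X$. Let
\[
p_e(\mu,v)=\Pr[N(\mu,vI)\in R_e].
\]
At turn $k$ the expert announces a mean $\hat\mu_k\in\R^d$, and the price of answer $e$ becomes $p_e(\hat\mu_k,v_k)$. Initially $\hat\mu_0=0$.

Announcing a mean is the convention of \cite{BAM}. For a threshold question on the line, means correspond one-to-one to prices in $(0,1)$. The game is then the ordinary binary market, in which an expert may post any price, including the current one.\footnote{The same holds for the question of which of $M$ i.i.d.\ normal scores is highest. Subtract their average, so that $d=M-1$. The price vector is the gradient of $f(\mu)=\E\max_e(\mu_e+\sqrt v\,Z_e)$, with $Z_e$ i.i.d.\ standard normal. For each positive probability vector $p$, the function $f(\mu)-p\cdot\mu$ is strictly convex and coercive on $\sum_e\mu_e=0$, so exactly one mean gives $p$. This is the inversion of \cite{HM}.} For general questions the convention restricts the prices that can be posted.

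\subsection{Rewards and Strategies}

The reward for turn $k$ is
\[
\beta_k\log\frac{p_{e(X)}(\hat\mu_k,v_k)}{p_{e(X)}(\hat\mu_{k-1},v_{k-1})},
\]
with known weights $\beta_k>0$. The usual, \emph{undiscounted}, market has $\beta_k=1$. General weights include the discounting of \cite{Ban}. Each expert maximizes the expected sum of his rewards.

A strategy chooses each announcement as a measurable function of the expert's signals so far, the earlier announcements, and a private standard normal seed. To keep expectations finite we require these functions to grow at most polynomially. Announcements then have all moments. Scores are integrable because each cell contains a ball, so that for $v$ bounded above
\begin{equation}\label{eq:growth}
-\log p_e(\mu,v)=O\bigl((1+|\mu|^2)/v\bigr).
\end{equation}

Any sequence of announcements determines \emph{claimed signals} $\hat S_l$ by the equations $\hat\mu_k=\sum_{l\le k}w_{kl}\hat S_l$. The \emph{truthful strategy} accepts the earlier claims and announces the resulting posterior mean, so that $\hat S_k=S_k$. The market is \emph{truthful} if it is a Bayes--Nash equilibrium for all experts to use this strategy. Every sequence of announcements is consistent with truthful play, so there are no off-path announcements to interpret. A public signal is represented by a turn that is always played truthfully, since everyone can then decode it.

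\section{Preliminaries}\label{sec:prelim}

\subsection{Market Effect of a False Prediction}

Fix an expert whose turns are $k_1<\dots<k_m$, and write
\[
v_j^-=v_{k_j-1},\qquad v_j^+=v_{k_j},\qquad b_j=\beta_{k_j}.
\]
Define $m\times m$ matrices by $W^+_{ij}=w_{k_i,k_j}$ and $W^-_{ij}=w_{k_i-1,k_j}$. The first is lower triangular and invertible, and the second is strictly lower triangular. The expert's \emph{influence matrix} is the strictly lower triangular matrix
\[
G=W^-(W^+)^{-1}.
\]

Suppose that the others are truthful. Let $C_j=\hat\mu_{k_j}-\mu_{k_j}$ be the error he leaves at his $j$-th turn, and $D_j=\hat\mu_{k_j-1}-\mu_{k_j-1}$ the error he finds there. With $\varepsilon_j=\hat S_{k_j}-S_{k_j}$ we have $C=W^+\varepsilon$ and $D=W^-\varepsilon$. Hence $D=GC$.

Our four conditions, for general weights, are
\begin{align}
&G_{ij}\ge0 &&\text{for all } i,j, \tag{G1}\label{G1}\\
&\textstyle\sum_jG_{ij}\le1 &&\text{for all } i, \tag{G2}\label{G2}\\
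&\textstyle\sum_ib_iG_{ij}\le b_j &&\text{for all } j, \tag{G3}\label{G3}\\
&\textstyle\sum_i b_i(Gc)_i^2/v_i^-\le\sum_j b_jc_j^2/v_j^+ &&\text{for all } c\in\R^m. \tag{G4}\label{G4}
\end{align}
Condition \eqref{G4} says that the matrix with entries
\begin{equation}\label{eq:H}
H_{ij}=G_{ij}\sqrt{\frac{b_iv_j^+}{b_jv_i^-}}
\end{equation}
has operator norm at most $1$.

\subsection{Expected Gain from Lying}

Let $\F_k$ be generated by $S_1,\dots,S_k$ and all the seeds. Define
\[
K(\mu,v,c)=\sum_ep_e(\mu,v)\log\frac{p_e(\mu,v)}{p_e(\mu+c,v)},\qquad K_k(c)=K(\mu_k,v_k,c).
\]
This Kullback--Leibler divergence is the expected score lost through an error $c$. By the data-processing inequality,
\begin{equation}\label{eq:dpi}
0\le K(\mu,v,c)\le |c|^2/(2v).
\end{equation}

\begin{proposition}\label{prop:gain}
If the others are truthful, the expert's expected reward exceeds his truthful expected reward by
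\begin{equation}\label{eq:gain}
\sum_ib_i\E K_{k_i-1}\bigl((GC)_i\bigr)-\sum_jb_j\E K_{k_j}(C_j).
\end{equation}
\end{proposition}

\begin{proof}
The announcement $\hat\mu_k$ is $\F_k$-measurable, and given $\F_k$ the answer has distribution $p(\mu_k,v_k)$. The expected score of the $k$-th price therefore falls short of its truthful value by $\E K_k(\hat\mu_k-\mu_k)$. Apply this just before and just after each of his turns. \qed
\end{proof}

If the density of $X$ were scored, $K$ would equal $|c|^2/(2v)$, and truth would be a best reply exactly under \eqref{G4}.

To refute truthfulness it suffices to find a fixed plan of errors that pays at one value of the mean.

\begin{lemma}\label{lem:local}
Fix $j_0$, and vectors $c_1,\dots,c_m\in\R^d$ with $c_j=0$ for $j<j_0$. Let $\Delta(x)$ be the expression \eqref{eq:gain} for $C=c$, with expectations conditioned on $\mu_{k_{j_0}}=x$. If $\Delta(x)>0$ for some $x$, truth is not a best reply to truthful play. Moreover, no equilibrium has $\hat\mu_k=\mu_k$ almost surely for all $k$.
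\end{lemma}

\begin{proof}
Only means $\mu_k$ with $k\ge k_{j_0}$ occur in nonzero terms. Under the conditioning, each is $x$ plus a centered normal vector whose law does not depend on $x$. By \eqref{eq:dpi} and bounded convergence, $\Delta$ is continuous. So it is positive on a ball, in which $\mu_{k_{j_0}}$ falls with positive probability. The expert can decode the others' signals, and thus knows the true means. He gains by following the plan when $\mu_{k_{j_0}}$ is in the ball, and being truthful otherwise.

Now take any profile with $\hat\mu_k=\mu_k$ almost surely for all $k$. Its strategies agree with the truthful ones for almost all seeds and Lebesgue-almost all sequences of claimed signals. Our deviation shifts the claimed signals by a constant on one event, so their law remains absolutely continuous. The others therefore still respond truthfully almost surely, and the deviation still gains. \qed
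\end{proof}

\subsection{Two Facts on Convexity}

First, marginals of log-concave functions are log-concave \citep{Prekopa}. Thus for a convex cell, $\psi_e=-\log p_e(\cdot,v)$ is convex. Differentiation gives $\nabla^2\psi_e=I/v-\operatorname{Cov}(Y\mid Y\in R_e)/v^2$, where $Y\sim N(\mu,vI)$. Hence
\begin{equation}\label{eq:taylor}
c\cdot\nabla\psi_e(\mu)\le\psi_e(\mu+c)-\psi_e(\mu)\le c\cdot\nabla\psi_e(\mu)+|c|^2/(2v).
\end{equation}

Second, the \emph{recession cone} of a nonempty open convex set $R$ is $\{u: R+su\subseteq R\text{ for all }s\ge0\}$. It is a closed convex cone, and it contains every limit of $x_n/L_n$ with $x_n\in\overline R$ and $L_n\to\infty$ \citep[Section~8]{Rockafellar}.

\section{The Criterion for Truthful Predictions}\label{sec:main}

Throughout this section the question is convex.

\subsection{The Cost of a Lie}

We compare the true distribution of $X$ with the announced one by moving points without changing their answers. A \emph{move} is a pair of Borel functions $z:\bigcup_eR_e\to\R^d$ and $J:\bigcup_eR_e\to\R$ such that, on each cell $R$ separately,
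\begin{enumerate}[(i)]
\item $x+z(x)\in R$ for all $x\in R$;
\item the $r$-th coordinate $z^r(x)$ depends only on $x^1,\dots,x^r$, and is continuously differentiable in $x^r$, with $1+\partial_rz^r>0$;
\item $J\le\sum_{r=1}^d\log(1+\partial_rz^r)$.
\end{enumerate}
The pair $(0,0)$ is a move. Since the cells are convex and the logarithm is concave, \emph{the set of moves is convex}.

\begin{lemma}\label{lem:move}
Let $Y\sim N(\mu,vI)$ and $c\in\R^d$.
\begin{enumerate}[(a)]
\item For every move with $\E[|z(Y)|^2+|J(Y)|]<\infty$,
\begin{equation}\label{eq:variational}
K(\mu,v,c)\le\frac{\E|c-z(Y)|^2}{2v}+\E\Bigl[z(Y)\cdot\frac{Y-\mu}{v}-J(Y)\Bigr].
\end{equation}
\item For every such move, the last expectation in \eqref{eq:variational} is nonnegative.
\item Some move attains equality in \eqref{eq:variational}. For fixed $v$ it can be chosen jointly Borel in $(\mu,c,x)$, with $\E[|z(Y)|^2+|J(Y)|]=O(1+|\mu|^2+|c|^2)$.
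\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\phi_\mu$ be the density of $N(\mu,vI)$, and put
\begin{equation}\label{eq:Gamma}
\Gamma(x)=\log\frac{\phi_\mu(x)}{\phi_{\mu+c}(x+z(x))}-J(x)
=\frac{|c-z(x)|^2}{2v}+(z(x)-c)\cdot\frac{x-\mu}{v}-J(x).
\end{equation}
As $\E[Y-\mu]=0$, the right side of \eqref{eq:variational} is $\E\Gamma(Y)$. For each cell,
\[
\int_{R_e}\phi_\mu e^{-\Gamma}\,dx\le\int_{R_e}\phi_{\mu+c}(x+z(x))\prod_r(1+\partial_rz^r)\,dx\le p_e(\mu+c,v).
\]
The first inequality is (iii). For the second, use (i) to replace $\phi_{\mu+c}$ by its product with the indicator of $R_e$, and then make the increasing one-variable substitutions given by (ii), in the order $x^d,\dots,x^1$. By Jensen's inequality,
\[
\E[\Gamma(Y)\mid Y\in R_e]\ge-\log\E[e^{-\Gamma(Y)}\mid Y\in R_e]\ge\log\frac{p_e(\mu,v)}{p_e(\mu+c,v)}.
\]
Averaging over the cells gives \eqref{eq:variational}.

(b) Call that expectation $\lambda$. Apply (a), with $c=0$, to the move $(sz,sJ)$ for $0<s\le1$. This gives $0\le s^2\E|z(Y)|^2/(2v)+s\lambda$. Divide by $s$ and let $s\to0$.

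(c) On the cell $R_e$, consider the densities $f=\phi_\mu/p_e(\mu,v)$ and $g=\phi_{\mu+c}/p_e(\mu+c,v)$. Their marginals on the first $r$ coordinates are positive, finite and log-concave on the projection of $R_e$. That projection is open and convex, so the marginals are continuous there. Hence the conditional distribution functions $F_r,\widetilde F_r$ of the $r$-th coordinate given the earlier ones, under $f$ and $g$, are $C^1$ bijections from open intervals onto $(0,1)$ with positive derivative. Define the Knothe--Rosenblatt map $T:R_e\to R_e$ recursively by
\[
\widetilde F_r\bigl(T^r(x)\mid T^1(x),\dots,T^{r-1}(x)\bigr)=F_r(x^r\mid x^1,\dots,x^{r-1}).
\]
It carries $f$ to $g$. Differentiating the $r$-th equation in $x^r$ and multiplying the results gives $f(x)=g(T(x))\prod_r\partial_rT^r(x)$.

Set $z=T-\mathrm{id}$ and $J=\sum_r\log\partial_rT^r$ on each cell. This is a move, jointly Borel in $(\mu,c,x)$ by construction. On $R_e$ the function $\Gamma$ is the constant $\log(p_e(\mu,v)/p_e(\mu+c,v))$, so \eqref{eq:variational} is an equality.

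For the moment bound,
\[
\E\bigl[e^{|T(Y)-\mu-c|^2/(4v)}\mid Y\in R_e\bigr]\le 2^{d/2}/p_e(\mu+c,v).
\]
Jensen's inequality and \eqref{eq:growth} give $\E|T(Y)-\mu-c|^2=O(1+|\mu+c|^2)$, and the bound on $\E|z(Y)|^2$ follows. To bound $\E|J(Y)|$, solve \eqref{eq:Gamma} for $J$ and apply \eqref{eq:growth} to $\Gamma$. \qed
\end{proof}

We now let information arrive. The next proposition splits the cost of each error once, in a way that serves for all later turns and all averages of errors.

\begin{proposition}\label{prop:split}
For $j=1,\dots,m$, let $0\le t_j\le N$ and let $C_j$ be a square-integrable $\F_{t_j}$-measurable vector. There are square-integrable random vectors $P_j$ and numbers $\lambda_j\ge0$ with
\begin{equation}\label{eq:cost}
\E K_{t_j}(C_j)=\frac{\E|P_j|^2}{2v_{t_j}}+\lambda_j
\end{equation}
and the following property. For every turn $l$, and all numbers $g_j\ge0$ with $\sum_jg_j\le1$ and $g_j=0$ whenever $t_j>l$,
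\begin{equation}\label{eq:return}
\E K_l\Bigl(\sum_jg_jC_j\Bigr)\le\frac{\E\bigl|\sum_jg_jP_j\bigr|^2}{2v_l}+\sum_jg_j\lambda_j .
\end{equation}
\end{proposition}

\begin{proof}
Let $U_k=(X-\mu_k)/v_k$, and let $k\le l$. Given $\F_k$, the vectors $X-\mu_l$ and $\mu_l-\mu_k$ are independent and centered normal, with covariances $v_lI$ and $(v_k-v_l)I$. Their sum is $X-\mu_k$. Regressing the first on the sum gives
\begin{equation}\label{eq:bridge}
\E[U_l\mid\F_k,X]=U_k .
\end{equation}

Let $(z_j,J_j)$ be the move of Lemma~\ref{lem:move}(c) for $(\mu_{t_j},v_{t_j},C_j)$. It is a random move, determined by $\F_{t_j}$. By the moment bound, $z_j(X)$ is square-integrable and $J_j(X)$ is integrable. Put
\[
P_j=C_j-z_j(X),\qquad\lambda_j=\E\bigl[z_j(X)\cdot U_{t_j}-J_j(X)\bigr].
\]
Parts (b) and (c) of the lemma, applied conditionally on $\F_{t_j}$, give $\lambda_j\ge0$ and \eqref{eq:cost}. The vector $z_j(X)$ is determined by $\F_{t_j}$ and $X$. So by \eqref{eq:bridge},
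\begin{equation}\label{eq:constant}
\E\bigl[z_j(X)\cdot U_l-J_j(X)\bigr]=\lambda_j\qquad\text{for all }l\ge t_j.
\end{equation}

The pair $\sum_jg_j(z_j,J_j)$ is a convex combination of these moves and $(0,0)$. It is therefore a move, and it is determined by $\F_l$. Apply Lemma~\ref{lem:move}(a) to it, conditionally on $\F_l$, with $c=\sum_jg_jC_j$. Taking expectations and using \eqref{eq:constant} gives \eqref{eq:return}. \qed
\end{proof}

\subsection{When Truth is the Best Reply}

\begin{proposition}\label{prop:sufficient}
If an expert satisfies \eqref{G1}--\eqref{G4}, truth is a best reply for him to truthful play.
\end{proposition}

\begin{proof}
Take any strategy, and apply Proposition~\ref{prop:split} to its errors $C_j$, with $t_j=k_j$. The first row of $G$ is zero. For $i>1$, by \eqref{G1}, \eqref{G2} and strict triangularity, we may use \eqref{eq:return} with $l=k_i-1$ and $g_j=G_{ij}$. Thus
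\begin{align*}
\sum_ib_i\E K_{k_i-1}\bigl((GC)_i\bigr)
&\le\E\sum_i\frac{b_i|(GP)_i|^2}{2v_i^-}+\sum_j\lambda_j\sum_ib_iG_{ij}\\
&\le\E\sum_j\frac{b_j|P_j|^2}{2v_j^+}+\sum_jb_j\lambda_j
=\sum_jb_j\E K_{k_j}(C_j).
\end{align*}
The second inequality uses \eqref{G4} in each coordinate, and \eqref{G3} together with $\lambda_j\ge0$. So the gain \eqref{eq:gain} is not positive. \qed
\end{proof}

\subsection{Lies at Extreme Prices}

We next show that each condition is needed. The profitable lies are told when one answer is nearly certain. In that regime all convex questions look alike. Write $s_+=\max(s,0)$.

\begin{lemma}\label{lem:far}
After relabeling the cells, there are $u\in\R^d$ and $\gamma>0$ such that $R_1+su\subseteq R_1$ for all $s\ge0$, and, for every fixed $v>0$, $y\in\R^d$ and $c\in\R$, as $L\to\infty$,
\begin{align}
1-p_1(Lu+y,v)&\le e^{-\Omega(L^2)},\label{eq:tail}\\
L^{-2}K(Lu+y,\,v,\,-Lcu)&\to\gamma\,(c-1)_+^2/v.\label{eq:hinge}
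\end{align}
\end{lemma}

\begin{proof}
The closures of the cells cover $\R^d$, so each ray from the origin meets one of them in an unbounded set. Hence the finitely many recession cones cover $\R^d$. One of them, say the cone $\mathcal R$ of $R_1$, has an interior point $u$. We have $-u\notin\mathcal R$, since otherwise $0$ would be interior to $\mathcal R$, and $R_1$ would be all of $\R^d$. Put $\gamma=\dist(-u,\mathcal R)^2/2>0$.

The cell $R_1$ contains a translate of $\mathcal R$, and hence a ball of radius $\Omega(L)$ about $Lu+y$. This proves \eqref{eq:tail}.

We claim that for every $x\in\R^d$,
\begin{equation}\label{eq:ld}
-L^{-2}\log p_1(Lx+y,v)\to\dist(x,\mathcal R)^2/(2v).
\end{equation}
A separating half-space gives $p_1(Lx+y,v)\le\exp(-\dist(Lx+y,R_1)^2/(2v))$. The points of $\overline{R_1}$ nearest to $Lx+y$, divided by $L$, are bounded and have all their limit points in $\mathcal R$. This gives the lower bound in \eqref{eq:ld}. For the upper bound, let $B\subseteq R_1$ be a fixed ball, and let $x'$ be the point of $\mathcal R$ nearest to $x$. Then $B+Lx'\subseteq R_1$, and this ball has probability at least $\exp(-L^2|x-x'|^2/(2v)-O(L))$.

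In $K(Lu+y,v,-Lcu)$ the terms with $e\ne1$ tend to zero, by \eqref{eq:tail} and \eqref{eq:growth}. For the term $e=1$, use $p_1(Lu+y,v)\to1$ and \eqref{eq:ld} with $x=(1-c)u$. The distance of this point from $\mathcal R$ is $(c-1)_+\dist(-u,\mathcal R)$, which gives \eqref{eq:hinge}. \qed
\end{proof}

\begin{proposition}\label{prop:necessary}
If an expert violates any of \eqref{G1}--\eqref{G4}, he has a plan as in Lemma~\ref{lem:local} with $\Delta(x)>0$ for some $x$.
\end{proposition}

\begin{proof}
Assume that $\Delta\le0$ for all plans. We derive three conditions from large lies, and the fourth from lies of fixed size. Let $u$ be as in Lemma~\ref{lem:far}.

\medskip\noindent\emph{Large lies.} Fix $c\in\R^m$. Take $j_0=1$, $x=Lu$, and errors $-Lc_ju$. Divide $\Delta(x)\le0$ by $\gamma L^2$ and let $L\to\infty$. By \eqref{eq:hinge}, with bounded convergence justified by \eqref{eq:dpi},
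\begin{equation}\label{eq:limit}
\sum_i\frac{b_i}{v_i^-}\bigl((Gc)_i-1\bigr)_+^2\le\sum_j\frac{b_j}{v_j^+}(c_j-1)_+^2 .
\end{equation}
If all $c_j\le1$, the right side vanishes, so all $(Gc)_i\le1$. Letting one coordinate of $c$ tend to $-\infty$, with the others zero, gives \eqref{G1}. Taking all $c_j=1$ gives \eqref{G2}.

For $c\ge0$, replace $c$ by $sc$ in \eqref{eq:limit}, divide by $s^2$, and let $s\to\infty$. This gives \eqref{G4} for nonnegative $c$. It follows for all $c$, since $|(Gc)_i|\le\sum_jG_{ij}|c_j|$ by \eqref{G1}.

\medskip\noindent\emph{Lies of fixed size.} Let
\[
\bar p=1-p_1,\qquad h=-u\cdot\nabla_\mu\bar p=\sum_{e\ne1}p_e\;u\cdot\nabla\psi_e .
\]
For $g\ge0$ we have $p_1(\mu,v)\le p_1(\mu+gu,v)\le1$. So the term $e=1$ of $K(\mu,v,gu)$ is at most $0$ and at least $p_1\log p_1\ge-\bar p$. Applying \eqref{eq:taylor} to the other terms,
\begin{equation}\label{eq:linear}
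gh-\bar p\le K(\mu,v,gu)\le gh+\frac{g^2|u|^2}{2v}\,\bar p ,
\end{equation}
where $h$ and $\bar p$ are evaluated at $(\mu,v)$.

For $k\le l$ and $Y\sim N(0,(v_k-v_l)I)$, we have $\E\bar p(\mu+Y,v_l)=\bar p(\mu,v_k)$ for every $\mu$. Differentiating in $\mu$ gives the same identity for $h$.

Fix $j$. Take $j_0=j$ and the plan with error $u$ at the $j$-th turn and error $0$ at the others. The errors that the expert finds are $G_{ij}u$, with $G_{ij}\ge0$. By \eqref{eq:linear} and the two identities,
\[
0\ge\Delta(Lu)\ge\Bigl(\sum_ib_iG_{ij}-b_j\Bigr)h(Lu,v_j^+)-A\,\bar p(Lu,v_j^+),
\]
with $A$ independent of $L$. The ratio $h/\bar p$ at $(Lu,v_j^+)$ is the derivative of $-\log\bar p(Lu,v_j^+)$ with respect to $L$. By \eqref{eq:tail} it is unbounded above. This forces \eqref{G3}. \qed
\end{proof}

\subsection{The Criterion}

We now have our main result.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let the question be convex. Truth is an expert's best reply to truthful play if and only if his influence matrix satisfies \eqref{G1}--\eqref{G4}. Thus the market is truthful if and only if every expert satisfies these conditions. If some expert does not, no equilibrium has $\hat\mu_k=\mu_k$ almost surely for all $k$.
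\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:sufficient} and \ref{prop:necessary} with Lemma~\ref{lem:local}. \qed
\end{proof}

Checking the criterion takes $N$ linear regressions and, for each expert, a triangular inversion, some linear inequalities and one test of positive semidefiniteness.

No condition follows from the other three. Every decreasing positive sequence $(v_k)$ and every invertible lower triangular $w$ occur in the model: take $\mu_1,\dots,\mu_N,X$ with independent normal increments of the required variances, and put $S=w^{-1}\mu$. So an expert with three nonadjacent turns can have any strictly lower triangular $G$. Take unit weights and nearly equal variances, and let unlisted entries be zero. Then $G_{21}=-1/2$ violates only \eqref{G1}; $G_{31}=G_{32}=0.6$ violates only \eqref{G2}; $G_{21}=G_{31}=0.6$ violates only \eqref{G3}; and $G_{21}=1$ violates only \eqref{G4}.

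The weights do not appear in \eqref{G1} and \eqref{G2}. This sets the exact limit of discounting.

\begin{corollary}\label{cor:discount}
For a convex question, there are positive weights that make the market truthful if and only if every expert satisfies \eqref{G1} and \eqref{G2}. In that case $\beta_k=\delta^k$ works for all sufficiently small $\delta>0$.
\end{corollary}

\begin{proof}
Necessity is part of Theorem~\ref{thm:main}. With $\beta_k=\delta^k$ and $\delta\le1$, we have $b_i/b_j\le\delta$ whenever $G_{ij}\ne0$. So $\sum_ib_iG_{ij}/b_j$ and all entries of \eqref{eq:H} tend to zero with $\delta$. \qed
\end{proof}

\section{Independent Noises and Random Walks}\label{sec:apps}

In this section rewards are undiscounted unless we say otherwise.

\subsection{Which Questions are Truthful}

We say that \emph{noises are independent} if $X,S_1-X,\dots,S_N-X$ are independent. Any decreasing positive sequence $(v_k)$ can arise in this way, and Bayes' rule gives
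\begin{equation}\label{eq:update}
\mu_k=\theta_k\mu_{k-1}+(1-\theta_k)S_k,\qquad\theta_k=v_k/v_{k-1}\in(0,1).
\end{equation}
The truthful strategy therefore multiplies the current error by $\theta_k$.

A cell is \emph{regular} if it equals the interior of its closure. We assume this below so that deleting a null set from a convex cell does not count as making it nonconvex.

\begin{theorem}\label{thm:convex}
A question with regular cells gives a truthful market for all schedules and all signal structures with independent noises if and only if it is convex.
\end{theorem}

\begin{proof}
By \eqref{eq:update}, the only nonzero entries of an influence matrix are $G_{j+1,j}=v_{j+1}^-/v_j^+\le1$, and $H_{j+1,j}=\sqrt{G_{j+1,j}}\le1$. So convex questions are truthful, by Theorem~\ref{thm:main}.

Suppose that $R_1$ is not convex. Take $x,y\in R_1$ and $g\in(0,1)$ with $x'=x+g(y-x)\notin R_1$. By regularity, every neighborhood of $x'$ contains a nonempty open set disjoint from $R_1$, and hence a point of another cell. After a small common translation of $x$ and $y$, we may assume that $x'$ lies in another cell.

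Consider three turns, the first and third belonging to Alice and the second to Bob, with independent noises, $v_1=\epsilon$ and $v_2=g\epsilon$. Alice has $G_{21}=g$. Let her plan be the errors $y-x$ and $0$, and let $\epsilon\to0$.

Her cost $K(x,\epsilon,y-x)$ tends to zero. Indeed, both prices of $R_1$ tend to $1$, and by \eqref{eq:growth} the other terms are $O(e^{-\Omega(1/\epsilon)}/\epsilon)$. Given $\mu_1=x$, the mean $\mu_2$ tends to $x$ in probability. So the true probability of $R_1$ after Bob's turn tends to $1$, while his price for it tends to $0$. Her expected return therefore tends to infinity. Thus $\Delta(x)>0$ for small $\epsilon$, and Lemma~\ref{lem:local} applies. \qed
\end{proof}

For instance, ``is $0<X<1$?'' can be manipulated with independent noises, whereas ``is $X$ below, inside or above $(0,1)$?'' cannot.

\subsection{Uniqueness of Equilibrium Prices}

With independent noises, each expert can secure his truthful reward against any behavior of the others. Since the total reward is limited, this determines all equilibria. Accounting of this kind appears in \cite{Chen2010} and \cite{CW}; the inequality it needs here comes from Proposition~\ref{prop:split}.

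\begin{theorem}\label{thm:unique}
Let the question be convex and the noises independent, and suppose that no expert has two consecutive turns. In every Bayes--Nash equilibrium, $p(\hat\mu_k,v_k)=p(\mu_k,v_k)$ almost surely for every $k$.
\end{theorem}

\begin{proof}
For any profile let $\ell_k=\E K_k(\hat\mu_k-\mu_k)$, so that $\ell_0=0$. Let $I_k$ be the expected reward for turn $k$ when everyone is truthful. The expected reward for turn $k$ under the profile is $I_k+\ell_{k-1}-\ell_k$.

Suppose that turn $k$ is played by the truthful strategy. Apply Proposition~\ref{prop:split} to the single error $\hat\mu_{k-1}-\mu_{k-1}$, with $l=k$ and coefficient $\theta_k$. This gives
\[
\ell_k\le\frac{\theta_k^2\E|P|^2}{2v_k}+\theta_k\lambda=\theta_k\Bigl(\frac{\E|P|^2}{2v_{k-1}}+\lambda\Bigr)=\theta_k\ell_{k-1}.
\]
So the turn earns at least $I_k+(1-\theta_k)\ell_{k-1}$, however the earlier turns were played.

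Each expert can thus secure his \emph{share}, the sum of $I_k$ over his turns. The expected rewards of all experts sum to $\sum_kI_k-\ell_N$. Hence in equilibrium each gets exactly his share, and $\ell_N=0$.

Suppose that $k<N$ is the first turn with $\ell_k>0$ in some equilibrium. Let the expert of turn $k+1$ switch to the truthful strategy from that turn on. His earlier turns precede $k$, so they earn their truthful rewards. In total he gets at least his share plus $(1-\theta_{k+1})\ell_k$, a contradiction. So every $\ell_k$ is zero, which is the claim. \qed
\end{proof}

\subsection{Several Experts on Random Walks}

Let periods run backwards, $t=T,\dots,1$. In each period, experts $1,\dots,n$ speak in this order, and expert $a$ observes
\[
Y_t^a=X+\sum_{s=1}^tB_s^a .
\]
The step vectors $B_s=(B_s^1,\dots,B_s^n)$ are i.i.d.\ $N(0,\Sigma)$ and independent of $X$, with $\Sigma$ positive definite. (For $d>1$ this describes each coordinate.)

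Let $\Sigma_a$ be the leading $a\times a$ block of $\Sigma$, and let $\one$ denote a vector of ones. Define
\[
\alpha_a=(\Sigma_a^{-1}\one)_a,\qquad\omega_a=(\Sigma^{-1}\one)_a,\qquad\kappa_a=\omega_a/\alpha_a .
\]
We assume $\alpha_a\ne0$, which says that the signals are informative. The number $\kappa_a$ compares the weight given to expert $a$'s news after everyone has spoken with its weight when he speaks.

\begin{theorem}\label{thm:walk}
Let the question be convex and $T\ge3$. Truth is expert $a$'s best reply to truthful play if and only if $0\le\kappa_a\le1$. If this fails, no positive weights make it a best reply.
\end{theorem}

\begin{proof}
Put $\xi_T=Y_T$, and $\xi_t=(t+1)Y_t-tY_{t+1}$ for $t<T$. Each expert's history of $\xi$'s is equivalent to his history of $Y$'s. For $t<T$, the noise $\xi_t-X\one$ has covariance $t(t+1)\Sigma$, and is uncorrelated with $Y_s-X\one$ for all $s>t$. So these noises are independent, with covariances $\Sigma/\tau_t$ for some $\tau_t>0$. After expert $a$'s turn in period $t$, Bayes' rule gives
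\[
\frac{\mu_k}{v_k}=\sum_{s>t}\tau_s\one^{\mathsf T}\Sigma^{-1}\xi_s+\tau_t\one^{\mathsf T}\Sigma_a^{-1}(\xi_t^1,\dots,\xi_t^a)^{\mathsf T}.
\]
Suppose that this is his $j$-th turn, that the others are truthful, and that his claim for $\xi_t^a$ is in error by $\varepsilon$. Then
\[
\frac{C_j}{v_j^+}=\frac{D_j}{v_j^-}+\tau_t\alpha_a\varepsilon,\qquad
\frac{D_{j+1}}{v_{j+1}^-}=\frac{D_j}{v_j^-}+\tau_t\omega_a\varepsilon
=(1-\kappa_a)\frac{D_j}{v_j^-}+\kappa_a\frac{C_j}{v_j^+}.
\]
Since $D_1=0$, it follows that for $i>j$ (with $0^0=1$)
\[
G_{ij}=\frac{v_i^-}{v_j^+}\,\kappa_a(1-\kappa_a)^{i-j-1}.
\]

Let $0\le\kappa_a\le1$. The entries $\kappa_a(1-\kappa_a)^{i-j-1}$ are nonnegative, with row and column sums at most $1$. As $v_i^-\le v_j^+$, the same holds for both $G$ and $H$. By the Cauchy--Schwarz inequality, such a matrix has operator norm at most $1$. So \eqref{G1}--\eqref{G4} hold.

If $\kappa_a<0$ then $G_{21}<0$, and if $\kappa_a>1$ then $G_{31}<0$. In both cases \eqref{G1} fails, whatever the weights. \qed
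\end{proof}

Here are three cases, each for an arbitrary convex question and $T\ge3$.
\begin{itemize}
\item The signals of \cite{BAM}, for an expert of quality $0<q<1$, form the case $n=2$, with the public walk in the first position. The last speaker always has $\kappa_n=1$, so the expert should tell the truth.
\item For $n\ge2$ equally accurate experts whose steps have common correlation $\rho$, we get $\kappa_a=(1+(a-1)\rho)/(1+(n-1)\rho)$. The market is truthful if and only if $\rho\ge0$.
\item Let a public walk with unit steps be followed by experts who know independent parts of its steps, with variances $q_1,\dots,q_n>0$ summing to less than $1$. The best unbiased combination of the public signal and the first $a$ experts' signals gives each of these experts weight $1$, and has step variance $1-q_1-\dots-q_a$. So the $a$-th expert's ratio is $(1-q_1-\dots-q_a)/(1-q_1-\dots-q_n)$. Every expert but the last can profit by lying, under any discounting.
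\end{itemize}

\section{Discussion}\label{sec:discussion}

\subsection{Conclusions}

In our Gaussian model, truthfulness of a logarithmic market on a convex question is decided by the covariances, the schedule and the weights. If one convex question is truthful then all are, and so is the market on $X$ itself. Truthfulness of the market on $X$ does not imply that of the discrete markets, and discounting does not always close the gap.

A designer can therefore distinguish three kinds of failure. A failure of \eqref{G3} or \eqref{G4} alone is removed by discounting. A failure due only to a nonconvex answer is removed by splitting that answer into finitely many convex pieces, when this is possible. A failure of \eqref{G1} or \eqref{G2} survives both remedies, though not a switch to a sufficiently discounted market on $X$.

\subsection{Informational Substitutes}

\cite{BAM} expected truthfulness with several experts to be governed by a dynamic form of informational substitutes. Conditions \eqref{G1}--\eqref{G4} can be read in this way: later information may dilute an expert's claims, but may neither reverse nor amplify them. Amplification has to be measured over all his turns together. In the examples after Theorem~\ref{thm:main} that violate \eqref{G2} or \eqref{G3}, each entry of $G$ would be harmless on its own.

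\subsection{Other Models}

We have not described the equilibria when the criterion fails, nor proved uniqueness for correlated noises. Our model gives every turn one informative signal, and requires i.i.d.\ coordinates when $X$ is a vector. With general vector covariances, a lie in one direction can return in another, and the shape of the cells may then matter. For questions such as brackets, where not every price vector comes from a mean, the game with unrestricted prices remains open. Finally, normality enters through \eqref{eq:Gamma} and \eqref{eq:bridge}. It would be interesting to know which other signal families admit a splitting like that of Proposition~\ref{prop:split}.

\end{document}
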